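# How often do data-driven bandwidths fail under stochastic volatility? Large deviations of the excess of average squared error on a circular design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth periodic trend is observed on an equispaced circular design, with stochastic volatility errors having Gaussian innovations. The bandwidth of a kernel estimator is chosen among those of order $n^{-1/5}$, by Mallows' criterion or by generalized cross-validation (GCV). We determine the tail of the resulting relative excess of average squared error. For Gamma volatility, and for log-linear volatility with Bernoulli innovations, the tail of the known chi-square limit is logarithmically correct in the whole moderate deviation range. For log-normal volatility with autoregressive parameter $0<|\gamma|<1$ it is not, and the two selectors separate. At levels between $n^{-1/5+\eta}$ and a constant determined by the search interval, we obtain exact equivalents of both tails. Mallows' criterion fails through one large observation and GCV through two neighbouring ones. The failure probability of GCV is that of Mallows' criterion raised to the power $2/(1+\max(\gamma,\gamma^2))+o(1)$. At fixed levels, a trimmed version of GCV brings this probability down to $\exp(-cn^{1/5})$.

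2020 Mathematics Subject Classification: 62G08, 62G20, 60F10, 60G10.

**Keywords.** Nonparametric trend estimation, Excess of average squared error, Mallows criterion, Generalized cross-validation, SV models, Large deviations, Big jump principle.

## 1. Introduction

A bandwidth selector is naturally judged by its excess: the amount by which its average squared error (ASE) exceeds the smallest ASE available for the same data. Following the work of Hall and Marron (1987) on densities, Härdle, Hall and Marron (1988) showed that, for independent errors, the excess of the classical selectors is of order $1/n$ and has a scaled chi-square limit. Benhenni, Girard and Louhichi (2021) studied these selectors under martingale difference errors.

In a sequel, called BGL below, the same authors extended the chi-square limit to such errors. They applied it to three stochastic volatility (SV) models: log-normal, Gamma, and log-linear with Bernoulli innovations. The limit depends on the noise only through its variance, and it is the same for Mallows' criterion and for GCV. BGL suggest using its quantiles as prediction bounds for the excess. Their log-normal simulations, however, contain samples for which Mallows' bandwidth is far too small.

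This raises a question that a limit law cannot answer. *How likely is a selector to lose much more than $1/n$, and do the three models and the two selectors still agree on that probability?*

We show that they do not. We work on the circular design of the simulations in BGL, with bandwidths of order $n^{-1/5}$. Let $R_M$ and $R_G$ be the excesses of the two selectors divided by the smallest ASE. Suppose that the log-volatility is a Gaussian autoregression with variance $\tau^2$ and parameter $0<\gamma<1$. For small fixed $x>0$, our exact equivalents give

$$\log \mathbb P(R_M>x)\sim-\frac{\log^2n}{8\tau^2},\qquad \log \mathbb P(R_G>x)\sim-\frac{\log^2n}{4\tau^2(1+\gamma)}.$$

So the criterion that is given the true variance fails far more often than the one that estimates it. The gap between the exponents closes as the volatility becomes persistent. In the Gamma and Bernoulli models, both probabilities are at most $\exp(-cn^{1/5})$.

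The closest earlier tail results known to us are upper bounds for Mallows-type rules with independent errors. They are exponential in Kneip (1994), for ordered smoothers and sub-Gaussian errors, and polynomial in Baraud (2000), for projections under moment conditions. We know of no earlier tail asymptotics for the excess, even with Gaussian errors.

The idea that heavy-tailed sums deviate through one big jump is classical; see Nagaev (1979). For dependent sequences, including SV models, it is developed by Mikosch and Wintenberger (2013) and Mikosch and Rodionov (2021). Events requiring several jumps are studied by Rhee, Blanchet and Zwart (2019). The resistance of GCV to one jump is a form of self-normalization, in the spirit of Shao (1997). The exponent $2/(1+\gamma)$ is familiar from joint Gaussian extremes; see Ledford and Tawn (1996).

Section 2 sets out the model. Section 3 states the exact tails (Theorem 3.1), the range of validity of the chi-square tail (Theorem 3.2) and the bound for trimmed GCV (Theorem 3.3). The proofs are in Section 4.

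## 2. Model, selectors and notation

We observe
$$Y_i=r(i/n)+\epsilon_i,\qquad \epsilon_i=\sigma_iZ_i,\qquad 1\le i\le n.$$
The $Z_i$ are i.i.d. standard normal and independent of the stationary sequence $(\sigma_i)$. We put $\sigma^2=\mathbb E\sigma_0^2$ and consider the three models of BGL.

* **(LN)** $\sigma_i=\sigma\exp(X_i-\tau^2)$, where $(X_i)$ is a centered Gaussian sequence with covariances $\tau^2\gamma^{|i-j|}$, $\tau>0$ and $0<|\gamma|<1$.
* **(Ga)** $(\sigma_i^2)$ is a geometrically ergodic Markov chain with a Gamma marginal law.
* **(Be)** $\sigma_i=\exp(\sum_{j\ge0}2^{-j}u_{i-j})$, where the $u_i$ are i.i.d. centered Bernoulli variables.

The following conditions are in force throughout.

**Conditions (S).** The trend $r$ is 1-periodic and nonconstant, with a Lipschitz second derivative. The kernel $K$ is even, is supported in $[-1,1]$, and has a Lipschitz derivative on $\mathbb R$. Moreover $\int K=1$, $K(0)>0$ and $\mu_2=\int y^2K(y)\,dy\ne0$.

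Let $|i-j|_n$ be the distance modulo $n$. The smoothing matrix $L=L(h)$ has entries $L_{ij}=(nh)^{-1}K(|i-j|_n/(nh))$. With $\mathbf r=(r(i/n))_{i\le n}$, the ASE is $T_n(h)=n^{-1}\|LY-\mathbf r\|^2$. The two criteria are
$$\mathrm{CL}(h)=n^{-1}\|Y-LY\|^2+2\sigma^2L_{11},\qquad G_{\rm X}(h)=n^{-1}\|Y-LY\|^2\,\Xi(L_{11}),$$
where $\Xi(0)=1$, $\Xi'(0)=2$ and $\Xi''$ is bounded near $0$. Put
$$A=\mu_2^2\int_0^1r''^2,\qquad B=\int K^2,\qquad h_n^*=\Big(\frac{B\sigma^2}{An}\Big)^{1/5},\qquad N=\frac B{h_n^*}\asymp n^{1/5},$$
$$\kappa=\frac{K(0)}B,\qquad \rho=\frac1B\int\big(K(y)+yK'(y)\big)^2dy.$$
The biweight kernel has $\kappa=21/16$ and $\rho=1$.

Fix $0<a<1<b$. Let $\hat h_n,\hat h_M,\hat h_G$ be any measurable minimizers of $T_n,\mathrm{CL},G_{\rm X}$ over $H_n=[ah_n^*,bh_n^*]$. The relative excesses are
$$R_M=\frac{T_n(\hat h_M)}{T_n(\hat h_n)}-1,\qquad R_G=\frac{T_n(\hat h_G)}{T_n(\hat h_n)}-1.$$
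We have $nT_n(\hat h_n)/N\to\frac54\sigma^2$ in probability. In this normalization, the limit of BGL for $NR_M$ and $NR_G$, with unit weight function, is $c_K\chi^2_1$, where $c_K=8(1+2\rho)/25$. It suggests that $-\log\mathbb P(R>x)$ is close to
$$J_n(x)=\frac{Nx}{2c_K}.$$

## 3. Main results

### 3.1. Exact tails under log-normal volatility

In model (LN), the largest autocorrelation of $(X_i)$ is $\gamma_*=\max(\gamma,\gamma^2)$. It is attained only at the lag $\ell$, where $\ell=1$ if $\gamma>0$ and $\ell=2$ if $\gamma<0$. Put
$$I_M=\frac1{8\tau^2}<I_G=\frac1{4\tau^2(1+\gamma_*)},\qquad \Lambda=\log(n\sqrt x).$$

Define $\Psi(y)=\frac15y^{4/5}+\frac45y^{-1/5}-1$ for $y>0$, and $\Psi(y)=\infty$ for $y\le0$. This is the relative loss caused by misjudging the variance term of the ASE by a factor $y$. For $x>0$, let $d_\pm=d_\pm(x)>0$ solve $\Psi(1\pm d_\pm)=x$, and set
$$y_M=\frac{d_-}{2\kappa-d_-},\qquad y_-=\frac{d_-}{4(\kappa-d_-)},\qquad y_+=\frac{d_+}{4\kappa}.$$
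We call $x_0>0$ *admissible* if
$$1-d_-(x_0)>a^5,\qquad 1+d_+(x_0)<b^5,\qquad d_-(x_0)<\kappa(1-b^{-5}).\tag{1}$$
Every small $x_0$ is admissible. If $\kappa\ge1$, any given $x_0$ is admissible once $[a,b]$ is wide enough.

The tails are expressed through two probabilities, involving one and two errors respectively:
$$\pi_1(y)=\mathbb P(\epsilon_0^2>yn\sigma^2),\qquad \pi_2(y)=\mathbb P\Big(|\epsilon_0\epsilon_\ell|>y\big[n\sigma^2+(|\epsilon_0|-|\epsilon_\ell|)^2\big]\Big).$$

**Theorem 3.1.** *Assume (S) and (LN). Fix $0<\eta<1/5$ and an admissible $x_0$. Uniformly in $n^{-1/5+\eta}\le x\le x_0$,*
$$\mathbb P(R_M>x)\sim n\,\pi_1(y_M),\qquad \mathbb P(R_G>x)\sim\frac n2\big(\pi_2(y_-)+\pi_2(y_+)\big).\tag{2}$$
*The logarithms of these probabilities are equivalent to $-I_M\Lambda^2$ and $-I_G\Lambda^2$. In particular,*
$$\mathbb P(R_G>x)=\mathbb P(R_M>x)^{2/(1+\gamma_*)+o(1)}.$$
*For each fixed $\lambda>1$, the following hold with conditional probability tending to one.*

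1. *Given $R_M>x$, we have $\hat h_M<\hat h_n$, and $\epsilon_i^2/(n\sigma^2)\in(y_M,\lambda y_M]$ for some $i$.*
2. *Given $R_G>x$, there is an $i$ such that either $\epsilon_i\epsilon_{i+\ell}/(n\sigma^2)\in(y_-,\lambda y_-]$ and $\hat h_G<\hat h_n$, or $-\epsilon_i\epsilon_{i+\ell}/(n\sigma^2)\in(y_+,\lambda y_+]$ and $\hat h_G>\hat h_n$.*

**Remark.** An isolated large error has a flat periodogram, so it acts on the ASE like an increase of the noise variance. GCV follows this increase through its residuals, while Mallows' criterion keeps using $\sigma^2$. Two neighbouring large errors imitate serial correlation, which misleads GCV as well.

The direction in item 1 is that of the outliers in Figure 5 of BGL. Our statements are asymptotic, and we make no claim about their accuracy at the sample sizes used there.

### 3.2. The range of the chi-square tail

**Theorem 3.2.** *Assume (S), and let $x=x_n\to0$ with $Nx\to\infty$.*

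*(i) Under (Ga), (Be) or constant volatility,*
$$-\log\mathbb P(R_M>x)\sim-\log\mathbb P(R_G>x)\sim J_n(x).$$

*(ii) Under (LN),*
$$-\log\mathbb P(R_M>x)\sim\min\{J_n(x),I_M\Lambda^2\}.$$
*If in addition $\rho\le2$, then*
$$-\log\mathbb P(R_G>x)\sim\min\{J_n(x),I_G\Lambda^2\}.$$

In case (i), $x_n$ may tend to zero arbitrarily slowly. Hence any fixed level is exceeded with probability at most $\exp(-cn^{1/5})$ for large $n$.

In case (ii), the chi-square tail is logarithmically correct up to
$$Nx\sim\tfrac{81}{50}\,c_KI\log^2n,$$
and no further, with $I=I_M$ or $I_G$. This corresponds to an excess of order $(\log^2n)/n$.

### 3.3. A trimmed criterion

The slow decay in Theorem 3.1 can be removed by changing the criterion alone. Put $\tilde Y_i=Y_i\mathbb I_{|Y_i|\le n^{1/4}}$, and let $\hat h_\circ$ minimize over $H_n$
$$G_\circ(h)=n^{-1}\|\tilde Y-L\tilde Y\|^2\,\Xi(L_{11})+n^{-1}\|L(Y-\tilde Y)\|^2.$$
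The estimator $LY$ and its ASE are still computed from the untrimmed data. Let $R_\circ=T_n(\hat h_\circ)/T_n(\hat h_n)-1$.

**Theorem 3.3.** *Assume (S) and (LN). Then $G_\circ=G_{\rm X}$ with probability tending to one. Moreover, there is $c>0$ such that, for each fixed $x\in(0,1]$ and all large $n$,*
$$\mathbb P(R_\circ>x)\le\exp(-cx^2n^{1/5}).$$

## 4. Proofs

Dividing the data by $\sigma$, we assume $\sigma=1$. This only multiplies the trimming level by a constant. The letter $c$ stands for positive constants, and $n$ is large.

We put $m=n/N\asymp n^{4/5}$ and $h=sh_n^*$, with $s\in[a,b]$. Primes on functions of $s$ are derivatives in $s$. An estimate holds *in $C^1$* if it holds uniformly in $s$, and does so after one differentiation as well. We write $R$ for $R_M$ or $R_G$.

### 4.1. Decomposition of the noise and of the criteria

Let $\mathcal B=\{i\le n:\sigma_i>n^{1/50}\}$ under (LN), and $\mathcal B=\emptyset$ in the other models. Write
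$$\epsilon=e+\sqrt n\,\xi,\qquad e_i=\epsilon_i\mathbb I_{i\notin\mathcal B},\qquad V_i=\sigma_i^2\mathbb I_{i\notin\mathcal B}.$$
Let $\mathbb P_*$ be the conditional probability given $(\sigma_i)$ and $\xi$. Under $\mathbb P_*$, the vector $e$ is centered Gaussian with covariance $V=\mathrm{diag}(V_i)$. We call $V$ *regular* if $|\sum_{i\in\mathcal I}(V_i-1)|\le n^{2/3}$ for every interval $\mathcal I\subset\{1,\dots,n\}$.

**Lemma 4.1.** *In each model, $V$ is regular with probability at least $1-\exp(-n^{1/4})$. Under (LN), $\mathbb P(|\mathcal B|\ge k)\le\exp(-ck\log^2n)$ for all $k\ge1$.*

*Proof.* Under (LN), the eigenvalues of the covariance matrix of $(X_i)_{i\le n}$ lie between two positive constants. A sum of $k$ distinct $X_i$ therefore has variance $O(k)$. If all its indices are in $\mathcal B$, it exceeds $k(\log n)/50$. A union bound over at most $n^k$ sets gives the second claim.

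The sum $\sum_{i\in\mathcal I}\min(\sigma_i^2,n^{1/25})$ has mean $|\mathcal I|+O(1)$ and is a $2n^{1/25+1/2}$-Lipschitz function of $(X_i)$. By Gaussian concentration, it deviates from its mean by $n^{2/3}/2$ with probability at most $2\exp(-cn^{19/75})$. It differs from $\sum_{i\in\mathcal I}V_i$ by at most $n^{1/25}|\mathcal B|$, and $|\mathcal B|\le\sqrt n$ outside an event of probability at most $e^{-\sqrt n}$. Since $19/75>1/4$, a union bound over $\mathcal I$ settles (LN).

Under (Be), changing $u_j$, $j\le n$, changes $\sum_{i\in\mathcal I}\sigma_i^2$ by $O(\min(1,2^j))$. The bounded differences inequality gives the bound $2\exp(-cn^{1/3})$ for each interval.

Under (Ga), the sequence $(\sigma_i^2)$ has exponential tails and geometrically decreasing strong mixing coefficients (BGL, Section 3.2). For such sequences, Theorem 1 of Merlevède, Peligrad and Rio (2011) implies
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(\sigma_i^2-1)\Big|\ge y\Big)\le ne^{-c\sqrt y}+2e^{-cy^2/n},\qquad y>1.$$
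Take $y=n^{2/3}/2$. □

We next record some deterministic estimates. Let $\beta=L\mathbf r-\mathbf r$ and $\dot K(y)=K(y)+yK'(y)$. Then $L'_{ij}=-(snh)^{-1}\dot K(|i-j|_n/(nh))$. The function $\dot K$ is Lipschitz, with $\int\dot K=0$, $\int y^2\dot K=-2\mu_2$ and $\int K\dot K=B/2$. Taylor's formula and Riemann sums give, in $C^1$,
$$\beta_i=\tfrac12\mu_2s^2h_n^{*2}r''(i/n)+O(h_n^{*3}),\qquad N^{-1}\|\beta\|^2=\tfrac14s^4+O(N^{-1}),\tag{3}$$
$$mL_{ij}=\frac\kappa s+O(m^{-1}),\qquad m(L^2)_{ij}=\frac1s+O(m^{-1})\qquad(|i-j|\le2).\tag{4}$$
Note that $h_n^{*2}\asymp m^{-1/2}$.

Let $M$ be any of $L$, $L^2$, $L_{11}\mathrm{Id}$ and $m^{-1}\mathrm{Id}$. Both $M$ and $M'$ are symmetric and circulant. Their entries are $O(1/m)$, are $O(1/m)$-Lipschitz in $s$, and vanish beyond a circular distance $O(m)$. Consider the $O(n)$ processes
$$\zeta(s)=N^{-1}(e^\top Me-\operatorname{tr}M)\qquad\text{and}\qquad\zeta(s)=N^{-1}\langle\varphi,e\rangle,$$
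where $\varphi$ is $\beta$, $L\beta$, or $\sqrt n$ times a row of $M$. Let $\mathcal G(z)$ be the event that all of them satisfy, for all $s,s_1$,
$$|\zeta(s)|+|\zeta'(s)|\le z,\qquad|\zeta'(s)-\zeta'(s_1)|\le z\big(|s-s_1|+N^{-1}\big).$$
We always assume $N^{-1/2}\log n\le z\le1$.

**Lemma 4.2.** *If $V$ is regular, then $\mathbb P_*(\mathcal G(z)^c)\le\exp(-cNz^2)$.*

*Proof.* By regularity, $\sum_iV_i\le2n$, and the sum of the $V_i$ over an arc of length $O(m)$ is $O(m)$. Hence $\varphi^\top V\varphi=O(N)$.

The matrix $Q=V^{1/2}MV^{1/2}$ has squared Frobenius norm $O(N)$. It has the same eigenvalues as $MV$, whose absolute row sums are bounded, so $\|Q\|=O(1)$. Also $N^{-1}(\operatorname{tr}Q-\operatorname{tr}M)=O(n^{-1/3})=o(z)$. We use the Hanson–Wright inequality (Rudelson and Vershynin (2013)),
$$\mathbb P(|Z^\top QZ-\operatorname{tr}Q|>y)\le2\exp\big(-c\min(y^2/\|Q\|_F^2,\ y/\|Q\|)\big).$$
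Together with the Gaussian tail bound, it gives $\mathbb P_*(|\zeta(s)|>z/4)\le2e^{-cNz^2}$.

The same argument applies to $\zeta'(s)$ and to $(\zeta'(s)-\zeta'(s_1))/(|s-s_1|+N^{-1})$, because their coefficients obey the same bounds. For $\beta$ and $L\beta$ this follows from (3).

Take a union bound over all the processes and over a grid of mesh $n^{-3}$. The polynomial factor is absorbed since $Nz^2\ge\log^2n$. The case $M=m^{-1}\mathrm{Id}$ gives $\|e\|^2\le2n$. All $\zeta$ and $\zeta'$ are then $O(n)$-Lipschitz, which extends the bounds from the grid to $[a,b]$. □

Normalize the ASE as $t(s)=mT_n(sh_n^*)$. Let $g(s)$ be $m$ times the criterion under study, minus $\|\epsilon\|^2/N$. Put $\bar L=L$ for Mallows' criterion and $\bar L=L-L_{11}\mathrm{Id}$ for GCV. Finally, let
$$f_p(s)=\frac{s^4}4+\frac ps.$$

**Lemma 4.3.** *On $\mathcal G(z)$, whatever the vector $\xi$,*
$$t=f_1+m\,\xi^\top L^2\xi+\alpha,\qquad g=t-2m\,\xi^\top\bar L\xi+\delta.$$
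*With $E=(1+\|\xi\|_1)^2$, the functions $\alpha$ and $\delta$ are $O(Ez)$ in $C^1$. The increments of $\alpha'$ and $\delta'$ between $s$ and $s_1$ are $O(E(z|s-s_1|+N^{-1}))$. Moreover $\delta'=W+O(EN^{-1/2})$, where*
$$W=-\frac2N\Big[\langle\beta'+2\sqrt n\,\bar L'\xi,\,e\rangle+e^\top\bar L'e-\operatorname{tr}(\bar L'V)\Big].$$

*Proof.* Expand $t=N^{-1}\|\beta+Le+\sqrt nL\xi\|^2$ and use (3) and (4). Up to $O(N^{-1})$ in $C^1$,
$$\alpha=N^{-1}\big[e^\top L^2e-\operatorname{tr}L^2+2\langle L\beta,e\rangle+2\sqrt n\,\xi^\top L^2e+2\sqrt n\langle L\beta,\xi\rangle\big].$$
By (3), the last term contributes $O(N^{-1/2}\|\xi\|_1)$ in $C^1$ and obeys the increment bound. The other terms are controlled by $\mathcal G(z)$.

Next, $\|Y-LY\|^2=\|\epsilon\|^2+Nt-2\langle\beta,\epsilon\rangle-2\epsilon^\top L\epsilon$. For Mallows' criterion this gives exactly
$$g=t-\frac2N\big[\langle\beta,\epsilon\rangle+\epsilon^\top\bar L\epsilon-\operatorname{tr}\bar L\big].\tag{5}$$
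For GCV we have, in $C^1$,
$$\Xi(L_{11})=1+2L_{11}+O(m^{-2}),\qquad\|Y-LY\|^2=\|\epsilon\|^2+O(NE),\qquad\|\epsilon\|^2=O(nE).$$
So (5) holds for GCV up to $O(E/m)$ in $C^1$. Substitute $\epsilon=e+\sqrt n\xi$ in (5) and bound the terms as for $\alpha$. The difference $\delta'-W$ consists of this remainder, the term in $\langle\beta',\xi\rangle$, and a centering term of order $n^{-1/3}$. □

Since $f_p'(s)=(s^5-p)/s^2$, the minimizer $S(p)$ of $f_p$ on $[a,b]$ is the projection of $\max(p,0)^{1/5}$ on $[a,b]$. The map $S$ is Lipschitz. For $p>0$ put
$$\Phi(p,q)=\frac{f_p(S(q))}{f_p(S(p))}-1.$$
Then
$$\Phi(p,q)\le\Psi(q/p),\quad\text{with equality if }p,q\in[a^5,b^5].\tag{6}$$
Indeed, for $q>0$ we have $\Psi(q/p)=f_p(q^{1/5})/f_p(p^{1/5})-1$. Also, either $S(q)=S(p)$, or $S(q)$ lies between $p^{1/5}$ and $q^{1/5}$.

**Lemma 4.4.** *Let $p\ge1/2$ and $q$ lie in a bounded set. Suppose that, on a subinterval of $[a,b]$ containing the chosen minimizers of $t$ and $g$,*
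$$|t-f_p|\le\omega_0,\qquad|t'-f_p'|\le\omega_1,\qquad|g'-f_q'|\le\omega_1,$$
*where $\omega_1\le\omega_0\to0$. Then these minimizers are $S(p+O(\omega_1))$ and $S(q+O(\omega_1))$, and*
$$R=\Phi(p,q)(1+O(\omega_0))+O(\omega_1|p-q|+\omega_1^2).$$
*Also $\Phi(p,q)=O(|p-q|^2)$.*

*Proof.* Let $\hat s$ be the minimizer of $t$, and define $\hat p$ by $t'(\hat s)=f'_{\hat p}(\hat s)$. Then $|\hat p-p|\le b^2\omega_1$. The first-order condition, in the interior or at an endpoint, gives $\hat s=S(\hat p)$. Likewise the minimizer of $g$ is $S(\hat q)$, with $|\hat q-q|\le b^2\omega_1$. Integrating $t'$,
$$t(S(\hat q))-t(S(\hat p))=f_p(S(\hat q))-f_p(S(\hat p))+O(\omega_1|p-q|+\omega_1^2).$$
The Lipschitz function $y\mapsto f_p(S(y))$ has derivative $O(|y-p|)$. This gives the bound on $\Phi$. It also lets us replace $\hat p,\hat q$ by $p,q$ on the right, within the same error. Finally, divide by $t(\hat s)=f_p(S(p))+O(\omega_0)$. □

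### 4.2. Large observations in the log-normal model

Assume (LN), and let $x\ge1/N$ be bounded. Then $0.9\log n-O(1)\le\Lambda\le\log n+O(1)$. Let $\Omega$ be the event that $V$ is regular, $|\mathcal B|\le k_0$, and $|Z_i|\le\log^2n$ for all $i\in\mathcal B$. By Lemma 4.1, we can fix $k_0$ so that
$$\mathbb P(\Omega^c)\le\exp(-2I_G\Lambda^2).\tag{7}$$

Fix $0<\nu<1/100$ and put $\theta=\sqrt x\,n^{-\nu}$. A site $i$ is *heavy* if $\xi_i^2\ge\theta$. A pair $\{i,j\}$ with $i\ne j$ is *heavy* if $|\xi_i\xi_j|\ge\theta$. The configuration is *simple* if $\Omega$ holds and either there is no heavy pair, or there is exactly one and it has $|i-j|=\ell$.

**Lemma 4.5.** *There is $I_+>I_G$, not depending on $\nu$, such that*
$$\begin{aligned}
\mathbb P(\Omega,\text{ some site is heavy})&\le e^{-(1-5\nu)I_M\Lambda^2},\\
\mathbb P(\Omega,\text{ some pair is heavy})&\le e^{-(1-5\nu)I_G\Lambda^2},\\
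\mathbb P(\Omega,\text{ the configuration is not simple})&\le e^{-(1-5\nu)I_+\Lambda^2}.
\end{aligned}$$

*Proof.* On $\Omega$, the inequality $|\xi_i\xi_j|\ge\theta$ implies $X_i+X_j\ge(1-2\nu)\Lambda$. The variance of $X_i+X_j$ is $1/(2I_M)$ if $i=j$, and at most $1/(2I_G)$ otherwise. It is below $1/(2I_G)$ by a fixed amount if $|i-j|\notin\{0,\ell\}$.

For the sums $\Sigma_1,\Sigma_2$ attached to two distinct pairs, overlapping or not,
$$\operatorname{Var}\frac{\Sigma_1+\Sigma_2}2\le\frac1{2I_G}-\frac14\operatorname{Var}(\Sigma_1-\Sigma_2)\le\frac1{2I_G}-c,$$
because the covariance eigenvalues are bounded below. Gaussian tail bounds and a union over at most $n^4$ choices conclude the proof. □

Consider a simple configuration. If it has a heavy pair, let $v,w$ be the corresponding coordinates of $\xi$. Otherwise let $v$ be a coordinate of largest modulus, and $w=0$.

Every product $\xi_i\xi_j$ involving another coordinate has modulus below $\theta$. This includes squares, since another heavy site would form a heavy pair with the larger of $v$ and $w$. At most $k_0^2$ such products are nonzero. So Lemma 4.3 and (4) give, on $\mathcal G(z)$ and in $C^1$,
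$$t=f_p+\alpha+O(E\theta),\qquad g=f_q+\alpha+\delta+O(E\theta),\qquad E=O(1+v^2+w^2),\tag{8}$$
where
$$p=1+(v+w)^2,\qquad q=\begin{cases}p-2\kappa(v+w)^2&\text{for Mallows' criterion},\\ p-4\kappa vw&\text{for GCV}.\end{cases}\tag{9}$$

For GCV, suppose that $|vw|$ is bounded and $z\to0$. Then $E=O(p)$, so $t'$ and $g'$ both equal $-p/s^2+O(1)+o(p)$. For large $p$ all the minimizers equal $b$. Hence there is a constant $p_0$ such that
$$R_G=\Phi(p,q)=0\qquad\text{if }p>p_0.\tag{10}$$

Put $U_1=\epsilon_0^2/n$ and $U_2=|\epsilon_0\epsilon_\ell|/n$. Write $I_1=I_M$ and $I_2=I_G$.

**Lemma 4.6.** *For $j=1,2$, uniformly for $y\ge n^{-1/5}$ in a bounded set:*

1. *$\log\pi_j(y)\sim-I_j\log^2(ny)$;*
2. *$\mathbb P(U_j>\lambda y)=o(\pi_j(y))$ for each fixed $\lambda>1$;*
3. *$\pi_j(y(1+O(n^{-\nu/2})))\sim\pi_j(y)$.*

*Proof.* We have $\log(nU_j)=\Sigma+\Gamma-2\tau^2$. Here $\Sigma$ is $2X_0$ or $X_0+X_\ell$, a centered Gaussian variable of variance $1/(2I_j)$. It is independent of $\Gamma$, which is $\log Z_0^2$ or $\log|Z_0Z_\ell|$.

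We have $\mathbb P(\Gamma\ge0)>0$, and $\Gamma\le4\log\log n$ outside an event of probability at most $4\exp(-\frac12\log^4n)$. Condition on $\Gamma$, and use $\mathbb P(Z_0>u+u')\le e^{-uu'}\mathbb P(Z_0>u)$ for $u,u'\ge0$. This gives
$$\log\mathbb P(U_j>y)\sim-I_j\log^2(ny),\qquad\mathbb P(U_j>\lambda y)=o(\mathbb P(U_j>y)).\tag{11}$$
Items 1 and 2 follow for $j=1$.

For $j=2$, put $D=\frac12\log|\epsilon_0/\epsilon_\ell|$ and $\Delta=(|\epsilon_0|-|\epsilon_\ell|)^2/n=4U_2\sinh^2D$. Thus $\pi_2(y)=\mathbb P(U_2>y(1+\Delta))$. For each $D_0>0$,
$$\mathbb P(U_2>y,\ |D|\le D_0)\ge c(D_0)\,\mathbb P(U_2>y).\tag{12}$$
To see this, note first that $X_0-X_\ell$ is independent of $(\Sigma,Z_0,Z_\ell)$. Requiring $|X_0-X_\ell|\le D_0$ therefore costs a constant factor. Next let $\phi$ be the polar angle of $(Z_0,Z_\ell)$. Both $\mathbb P(U_2>y\mid\phi)$ and the indicator of $|\log|Z_0/Z_\ell||\le D_0$ are nondecreasing in $|\sin2\phi|$. They are thus nonnegatively correlated, and (12) follows.

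For small $D_0$, the event $\{\sqrt\lambda\,y<U_2\le\lambda y,\ |D|\le D_0\}$ implies $U_2>y(1+\Delta)$. By (11) and (12),
$$c\,\mathbb P(U_2>\sqrt\lambda\,y)\le\pi_2(y)\le\mathbb P(U_2>y).$$
Items 1 and 2 follow for $j=2$.

For item 3, let $y'=y(1-\omega)$ with $0\le\omega=O(n^{-\nu/2})$, and put $\Delta=0$ if $j=1$. By items 1 and 2, all but a fraction $o(1)$ of $\pi_j(y')$ comes from outcomes with $U_j\le2y'$ and $|\Sigma|\le\log^2n$. For these outcomes $\Delta<1$, so $U_j>y(1-2\omega+\Delta)$.

Shift $\Sigma$ by $-\log(1-2\omega)$, keeping the $Z_i$ and, if $j=2$, the difference $X_0-X_\ell$ fixed. This divides $U_j$ and $\Delta$ by $1-2\omega$, so it maps these outcomes into $\{U_j>y(1+\Delta)\}$. It changes the density by a factor $1+O(\omega\log^2n)$. Hence $\pi_j(y)\ge(1-o(1))\pi_j(y')$, and monotonicity finishes the proof. □

### 4.3. Proof of Theorem 3.1

We have $\Psi'(y)=\frac4{25}y^{-6/5}(y-1)$. So $d_\pm$ are smooth functions of $\sqrt x$, with positive derivative at $0$. Each threshold $y\in\{y_M,y_-,y_+\}$ therefore satisfies, with $x^\pm=x(1\pm n^{-\nu/2})$,
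$$y(x)\asymp\sqrt x,\qquad y(x^\pm)=y(x)(1+O(n^{-\nu/2})).\tag{13}$$

Choose $\nu<\eta/4$ so small that $(1-5\nu)I_G>I_M$ and $(1-5\nu)I_+>I_G$. Let $\mathcal E$ be the event that $\mathcal G(\theta)$ holds and the configuration is simple. For Mallows' criterion, require also that there be no heavy pair, so that $w=0$.

Since $N\theta^2\ge cn^{\eta/2}$, Lemmas 4.2, 4.5 and 4.6 together with (7) give
$$n\,\mathbb P(\mathcal E^c)=o(\pi),\tag{14}$$
where $\pi=\pi_1(y_M)$ for Mallows' criterion and $\pi=\frac12(\pi_2(y_-)+\pi_2(y_+))$ for GCV.

Put $(U,\bar y)=(v^2,y_M)$ in the first case and $(U,\bar y)=(|vw|,\max(y_-,y_+))$ in the second. On $\mathcal E\cap\{U\le2\bar y\}$ we have $|p-q|=O(\sqrt x)$. There, either (10) applies, or $p$ and $E$ are bounded. In the latter case (8) allows us to use Lemma 4.4 with $\omega_0=\omega_1=O(\theta)$. In both cases,
$$R=\Phi(p,q)+O(xn^{-\nu}).\tag{15}$$

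By (9), the inequality $\Psi(q/p)>x$ is equivalent to
$$\begin{cases}v^2>y_M&\text{for Mallows' criterion},\\ |vw|>y_-\big(1+(|v|-|w|)^2\big)&\text{for GCV, if }vw\ge0,\\ |vw|>y_+\big(1+(|v|-|w|)^2\big)&\text{for GCV, if }vw<0.\end{cases}\tag{16}$$

**Upper bound.** Suppose that $\mathcal E$ holds and $R>x$. By (6) and (15), either $U>2\bar y$, or (16) holds at the level $x^-$. There are at most $n$ positions for the site or the pair. The sign of $\epsilon_i\epsilon_{i+\ell}$ is symmetric and independent of the moduli. A union bound, Lemma 4.6, (13) and (14) give $\mathbb P(R>x)\le(1+o(1))n\pi$.

**Lower bound.** Fix $\lambda>1$. For $i\le n-\ell$, let $A_i$ be the event that $|Z_i|,|Z_{i+\ell}|\le\log^2n$ and that the vector $n^{-1/2}(\epsilon_i,0)$ for Mallows' criterion, or $n^{-1/2}(\epsilon_i,\epsilon_{i+\ell})$ for GCV, has the following two properties when put in place of $(v,w)$:

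* it satisfies (16) at the level $x^+$;
* it has $U\le\lambda y(x)$, where $y$ is the threshold in the relevant line of (16).

Lemma 4.6 and (13) give $\mathbb P(A_i)\sim\pi$.

On $A_i$, the one or two normalized errors involved have moduli between $c\sqrt x$ and a constant. For GCV this follows from $(|v|-|w|)^2<\lambda-1$ and $|vw|\asymp\sqrt x$. Their sites thus belong to $\mathcal B$ and form a heavy site or a heavy pair. On $\mathcal E$ this site or pair is unique and is the one defining $(v,w)$. Hence the events $A_i\cap\mathcal E$ are disjoint.

On $A_i\cap\mathcal E$, the point $(p,q/p)$ is within $O(\lambda-1)$ of one of
$$(1+y_M,\ 1-d_-),\qquad(1+4y_-,\ 1-d_-),\qquad(1,\ 1+d_+).$$
Now $1+y_M\le1+4y_-=\kappa/(\kappa-d_-)$. By (1), if $\lambda$ is close enough to $1$, then $p$ and $q$ stay in a compact subset of $(a^5,b^5)$. So $\Phi(p,q)=\Psi(q/p)>x^+$, and (15) gives $R>x$. Therefore
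$$\mathbb P(R>x)\ge\sum_i\mathbb P(A_i)-n\,\mathbb P(\mathcal E^c)=(1+o(1))n\pi.$$
This proves (2). The logarithmic equivalents follow from Lemma 4.6.

The two bounds also show that, given $R>x$, the union of the $A_i\cap\mathcal E$ has probability tending to one. On this union $|p-q|\ge c\sqrt x$, which is much larger than $\theta$. By Lemma 4.4, the selected bandwidth is below $\hat h_n$ if $q<p$, and above it if $q>p$. This gives items 1 and 2 for $\lambda$ near $1$, hence for all $\lambda>1$. □

### 4.4. Proof of Theorem 3.2

Outside model (LN) we have $\xi=0$, and $\Omega$ denotes the event that $V$ is regular.

**Lemma 4.7.** *Let $x\to0$ and $Nx\to\infty$. The following hold uniformly on $\Omega$.*

*(a) If no site is heavy, then $\log\mathbb P_*(R>x)\sim-J_n(x)$ for both criteria.*

*(b) If no pair is heavy and $\rho\le2$, then $\log\mathbb P_*(R_G>x)\le-(1+o(1))J_n(x)$.*

*Proof.* Take $z=x^{3/8}$. By Lemma 4.2, $\mathbb P_*(\mathcal G(z)^c)\le\exp(-cNx^{3/4})$, which is negligible at the exponential scale $Nx$.

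In case (a), all products $|\xi_i\xi_j|$ are below $\theta$, so (8) holds with $v=w=0$ and $p=q=1$. In case (b), it holds with $p=q=1+v^2$. By (10), we may suppose $p\le p_0$.

**Reduction to $W$.** Put $s_0=S(p)$. On $\mathcal G(z)$, Lemma 4.4 places both minimizers within $O(z)$ of $s_0$. On this neighbourhood, Lemma 4.3 gives
$$\alpha'(s)=\alpha'(s_0)\frac{s_0^2}{s^2}+O(z^2),\qquad\delta'(s)=W(s_0)\frac{s_0^2}{s^2}+O(z^2+N^{-1/2}).$$
We can therefore apply Lemma 4.4 again, with the coefficients
$$p_1=p-s_0^2\alpha'(s_0),\qquad q_1=p_1-s_0^2W(s_0),$$
with $\omega_0=O(z)$, and with $\omega_1=O(z^2+\theta+N^{-1/2})=o(\sqrt x)$. Note that $W(s_0)=O(z)$, and that $\Psi(1+y)\sim\frac2{25}y^2$ as $y\to0$. By (6),
$$R\le(1+o(1))\frac{2s_0^4}{25p^2}W(s_0)^2+o(x),\tag{17}$$
with equality in case (a).

**Variance of $W$.** Summation by parts and the regularity of $V$ give, uniformly in $i$ and $s$,
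$$\sum_jV_j\beta_j'^2\sim Ns^2,\qquad\sum_jV_j\bar L_{ij}'^2=\frac\rho{ms^3}+O(n^{2/3}m^{-2})\sim\frac\rho{ms^3}.$$
The cross term $\sqrt n\,\beta'^\top V\bar L'\xi$ is $O(\sqrt N)$. The coordinates of $\xi$ other than $v$ have total modulus $o(1)$. The linear and quadratic parts of $W$ are uncorrelated. Hence
$$N\operatorname{Var}_*W(s_0)=\frac4{s_0^3}\big[s_0^5+2\rho(2p-1)\big]+o(1).\tag{18}$$

**Tail of $W$.** Under $\mathbb P_*$, the variable $NW(s_0)$ is a centered polynomial of degree two in standard normal variables. Its quadratic part has bounded operator norm, as in Lemma 4.2. After diagonalization it has the law of $\sum_k[a_kZ_k+b_k(Z_k^2-1)]$, with $\max_k|b_k|=O(1)$. Its cumulant generating function at a small $y$ is
$$\sum_k\Big[\frac{y^2a_k^2}{2(1-2yb_k)}-\frac12\log(1-2yb_k)-yb_k\Big]=\frac{y^2}2N^2\operatorname{Var}_*W(s_0)\,(1+O(y)).$$
Take $y$ proportional to $\sqrt x$ and apply the Gärtner–Ellis theorem with speed $Nx$. For each fixed $u>0$,
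$$\log\mathbb P_*(|W(s_0)|>u\sqrt x)\sim-\frac{u^2x}{2\operatorname{Var}_*W(s_0)}.\tag{19}$$
This is uniform in the configuration, since every sequence of configurations has a subsequence along which (18) converges.

In case (a), $p=s_0=1$, and (17)–(19) give the claim. In case (b), $s_0\le p^{1/5}$, so
$$\frac{2s_0^4}{25p^2}\,N\operatorname{Var}_*W(s_0)\le\frac8{25}\,p^{-4/5}\Big(1+4\rho-\frac{2\rho}p\Big)+o(1).$$
The function of $p$ on the right equals $c_K$ at $p=1$. For $p\ge1$, its derivative is at most $\frac8{125}p^{-9/5}(2\rho-4)\le0$. Thus (17) and (19) give (b). □

Part (i) of the theorem follows from Lemmas 4.1 and 4.7(a), because $J_n(x)=o(n^{1/4})$.

For part (ii), let $I$ be $I_M$ or $I_G$ according to the criterion. By (7) and Lemmas 4.5 and 4.7,
$$\mathbb P(R>x)\le e^{-(1+o(1))J_n(x)}+2e^{-(1-5\nu)I\Lambda^2}.$$
Since $\nu$ is arbitrarily small, this is the required upper bound.

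With probability tending to one, $\Omega$ holds and no site is heavy. So Lemma 4.7(a) gives $\mathbb P(R>x)\ge e^{-(1+o(1))J_n(x)}$. Finally, Theorem 3.1 gives
$$\mathbb P(R>x)\ge\mathbb P\big(R>\max(x,n^{-1/5+\eta})\big)\ge e^{-(1+o(1))(1+\eta)^2I\Lambda^2}.$$
Letting $\eta\to0$ completes the proof. □

### 4.5. Proof of Theorem 3.3

All moments of $\epsilon_0$ are finite, so $\tilde Y=Y$ with probability tending to one. This proves the first claim.

Fix a small $z>0$. By Lemmas 4.1 and 4.2, outside an event of probability at most $e^{-cNz^2}$, the matrix $V$ is regular, $\mathcal G(z)$ holds, $|\mathcal B|\le N/\log n$ and $\max_i|Z_i|\le n^{1/8}$.

For $i\notin\mathcal B$ we then have $|Y_i|=O(n^{1/50+1/8})$, so only sites of $\mathcal B$ are trimmed. Hence
$$\tilde Y=\mathbf r+e+\sqrt n\,\tilde\xi,\qquad\|\tilde\xi\|_1=O(|\mathcal B|n^{-1/4})=o(1).$$
Let $\tilde t$ and $\tilde g$ be the normalized ASE and GCV criterion of $\tilde Y$. By Lemma 4.3, both equal $f_1+O(z)$, uniformly in $s$.

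Let $\Pi$ be the coordinate projection on the sites within circular distance $nbh_n^*$ of $\mathcal B$. There are $O(n/\log n)$ such sites, and $L(Y-\tilde Y)$ is supported on them. The three quantities
$$\|\Pi\beta\|^2,\qquad n\|L\tilde\xi\|^2,\qquad\mathbb E_*\|\Pi Le\|^2$$
are $o(N)$. Also $\|LV^{1/2}\|=O(1)$, by the proof of Lemma 4.2. Gaussian concentration and the same grid argument give
$$\sup_s\|\Pi(L\tilde Y-\mathbf r)\|\le z\sqrt N$$
outside a further event of probability at most $e^{-cNz^2}$.

Put $\psi=N^{-1}\|L(Y-\tilde Y)\|^2$. By the Cauchy–Schwarz inequality,
$$|t-\tilde t-\psi|\le2z\sqrt\psi\le z(1+\psi).$$
Since $f_1\ge5/4$, it follows that $t=(\tilde g+\psi)(1+O(z))$ uniformly in $s$. The function $\tilde g+\psi$ differs from $mG_\circ$ by a quantity that does not depend on $s$. Therefore $R_\circ\le c_1z$ for $z\le1/c_1$, where $c_1$ does not depend on $z$. Take $z=x/c_1$. □

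## References

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* 117, 467–493.

Benhenni, K., Girard, D. A. and Louhichi, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. *Bernoulli*; arXiv:2003.10164.

Benhenni, K., Girard, D. A. and Louhichi, S. (BGL). On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86–95.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

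Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 435–474.

Mikosch, T. and Rodionov, I. (2021). Precise large deviations for dependent subexponential variables. *Bernoulli* 27; arXiv:2009.05790.

Mikosch, T. and Wintenberger, O. (2013). Precise large deviations for dependent regularly varying sequences. *Probab. Theory Related Fields* 156; arXiv:1206.1395.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7, 745–789.

Rhee, C.-H., Blanchet, J. and Zwart, B. (2019). Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Ann. Probab.* 47, 3551–3605.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

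Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* 25, 285–328.
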